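# Testing a Binary Treatment in Non-Sparse Linear Models of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates vastly outnumber observations, tests for a regression coefficient rely on sparsity, either of the outcome regression or of the regression of the tested variable on the others. We show that neither is needed when the tested variable is a binary treatment assigned by a probit model, and we determine the minimax separation rate. For $p$ independent sub-Gaussian covariates with unknown laws and $\log p\le n^{3/5}$, it is
$$n^{-1/2}+\min\Big\{\frac{\sqrt p}{n},\ n^{-1/6}+\Big(\frac{\log p}{n}\Big)^{1/4}\Big\}.$$
Consistent tests exist whenever $\log p=o(n)$. For Gaussian covariates with an arbitrary unknown covariance, the rate is $\min\{(n-p)_+^{-1/2},n^{-1/6}\}$ for every $p$. When $p>n$ it is attained by a self-normalized moment test that never uses the covariates. The exponent depends on the link: logistic assignment with a small, fixed bound on its signal variance gives $n^{-1/14}$. We also treat two samples with different dense coefficient vectors.

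**Keywords:** High-dimensional linear models, Non-sparse models, Binary treatment, Moment condition, Minimax separation rate

**MSC Classification:** 62F03, 62C20, 62J05

## 1 Introduction

Observational studies often record many more covariates than subjects. Inference on one coefficient is then well understood if the regression vector is sparse (van de Geer et al., 2014; Cai and Guo, 2017). Sparsity is hard to verify, however, and it fails when an outcome has many weak causes.

Several tests allow a dense regression vector. Zhu and Bradic (2018) turned the null hypothesis into a moment condition; Shi, Li and Zhang (2022) extended that approach to groups of coefficients and to two samples; Bradic, Fan and Zhu (2022) found the minimax rate. All three require a sparse regression of the tested variable on the other covariates.

With both regressions dense, the available results limit the dimension. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) treated missing data and treatment effects for $p\asymp n$, mainly with known covariance. Moment estimators of the kind used by Dicker (2014) and Chen et al. have error $n^{-1/2}+\sqrt p/n$ and break down at $p\asymp n^2$. Lu (2026) found the rate for a linear functional with unknown covariance and bounded $p/n$, with an exponent that decreases as the ratio grows. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) gained robustness from non-Gaussian treatment noise, but they need consistent nuisance estimates. Jin et al. also showed that structure-agnostic methods gain nothing of this kind for a binary treatment.

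Shi et al. motivate their work by a comparison of two treatments, A and B. Suppose that the choice of treatment and the outcome both depend on a whole genome, so that neither dependence can be learned. Writing $\gamma$ for the treatment effect, we want to test
$$H_0:\gamma=\gamma^0 .$$
For a Gaussian treatment this is impossible once $p>n$ and the covariance is unrestricted (Remark 1).

We show that a binary treatment can be tested, and we find the optimal rate. The confounding that cannot be learned is a sum of many small terms, so it is nearly normal. Thresholding a normal index skews the two arms in opposite directions, and the skewness reveals the bias.

This turns the problem into the selection model of Heckman (1978, 1979). The singularity of that parametric model and its $n^{-1/6}$ rate are known (Lee and Chesher, 1986; Rotnitzky et al., 2000); see also Song (2026) on minimax estimation under exactly Gaussian selection. Our contributions are the following.

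- We attain this rate for non-Gaussian covariates, unknown error laws and arbitrary coefficients.
- We prove matching lower bounds against all tests that use the covariates. These locate transitions at $p\asymp n^{5/3}$, $\log p\asymp n^{1/3}$ and $n-p\asymp n^{1/3}$.
- We find a different exponent for the logistic link.

Section 2 presents the one-sample procedures and the main theorems. Section 3 treats two samples, and Section 4 concludes. All proofs are in the Supplement.

## 2 One-sample inference

We proceed in three steps. First, we express the null hypothesis as a moment condition under Gaussian design. Second, we normalize it to obtain a test. Third, we add a screening stage for non-Gaussian designs.

### 2.1 Notations

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\ell=\log\Phi,\qquad L(x)=\ell(x)-\ell(-x).$$
Sampford (1953) proved that $-1<\ell''<0$ and $\ell'''>0$. In particular $L'>0$ and $L'''>0$. For $j\ge3$, $\ell^{(j)}(x)$ is the $j$th cumulant of a standard normal variable conditioned to exceed $-x$. That law is log-concave with variance below one, so $\ell'''$ and $\ell^{(4)}$ are bounded.

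We write $\|\cdot\|_q$ for $L^q$ norms and $\|\cdot\|$ for Euclidean or Frobenius norms. Positive constants $c,C$, and those in $\asymp$, depend only on the bound $K$ below and the level $\alpha$. All $O_p$ statements are uniform in $p$ and over the model class.

### 2.2 Restructured statistical model

We observe $n$ independent copies of $(y,z,w)$, where
$$y=\mu+\gamma z+w^T\theta+\varepsilon,\qquad z=\mathrm I(\pi_0+w^T\pi+u>0).\tag{2.1}$$
Here $w\in\mathbb R^p$, $\varepsilon$ and $u\sim N(0,1)$ are centered and independent. Define the pseudo-response $v=y-\gamma^0z$, the deviation $h=\gamma-\gamma^0$, and $s=2z-1$. Let $d_j$ be the $j$th cumulant of $v$ given $z=1$ minus that given $z=0$.

Suppose first that $w\sim N(0,\Sigma)$, and put
$$U=\frac{w^T\pi+u}{\sqrt{1+\pi^T\Sigma\pi}},\qquad a=\Phi^{-1}(Ez),\qquad b=\operatorname{Cov}(w^T\theta,U).$$
Then $z=\mathrm I(U>-a)$, and $v-hz-bU$ is independent of $U$. Given $z$, the cumulant generating function of $U$ is $x^2/2+\ell(s(a+x))-\ell(sa)$. Therefore
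$$d_1=h+bL'(a),\qquad d_3=b^3L'''(a).$$
Eliminating $b$ gives
$$D:=d_3-L'''(a)\Big(\frac{d_1}{L'(a)}\Big)^3=L'''(a)\Big\{b^3-\Big(b+\frac{h}{L'(a)}\Big)^3\Big\}.\tag{2.2}$$
So $H_0$ is equivalent to $D=0$, a condition on the law of $(v,z)$ alone.

### 2.3 Moment test

The quantity $D$ is a smooth function $H(EM)$ of the mean of $M=(z,zv,zv^2,zv^3,v,v^2,v^3)^T$.

**Algorithm 1 (Gaussian design).**

1. Compute the sample mean $\bar M$ and sample covariance $\hat Q$ of $M$.
2. Put $\hat\sigma_D^2=\nabla H(\bar M)^T\hat Q\,\nabla H(\bar M)$ and $T_n=\sqrt n\,H(\bar M)/\hat\sigma_D$.
3. Reject $H_0$ if $|T_n|>\Phi^{-1}(1-\alpha/2)$.

### 2.4 Screened estimator

For non-Gaussian covariates, a few large coefficients can destroy (2.2). We find them by marginal screening (Fan and Lv, 2008) and condition on the selected covariates. Put
$$\delta=n^{-1/6}+(\log p/n)^{1/4}.$$
Split the sample into four nearly equal parts, with averages $\mathbb P_1,\dots,\mathbb P_4$.

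**Algorithm 2 (non-Gaussian design).**

1. Let $S$ contain the $\lceil n^{2/3}\rceil$ indices $k$ with largest $|\mathbb P_1zw_k|$, and the same number with largest $|\mathbb P_1vw_k|$. If there are fewer indices, take all of them.
2. Let $\hat a$ minimize $\mathbb P_2\{\Psi(f)-zf\}$ over affine functions $f$ of $w_S$, where $\Psi'=\Phi$. Put $\hat m=s\ell'(s\hat a)$.
3. Let $\hat\Pi$ denote the least squares fit on $(1,z,w_S)$ computed from the third part. Put $\tilde m=\hat m-\hat\Pi\hat m$ and $R_\beta=v-\hat\Pi v-\beta\tilde m$.
4. Let $\hat b$ minimize $|g_1(\beta)|+|g_3(\beta)|$ over $|\beta|\le K$, where
$$g_1(\beta)=\frac{\mathbb P_4R_\beta\tilde m}{(\mathbb P_4\tilde m^2)^{1/2}+\delta},$$
$$g_3(\beta)=\frac{\mathbb P_4\big[(z-\mathbb P_4z)\{R_\beta^3-3(\mathbb P_4R_\beta^2)R_\beta-\beta^3s\ell'''(s\hat a)\}\big]}{(|\beta|+\delta)^2}.$$
5. Return the coefficient $\hat h$ of $z$ in $\hat\Pi(v-\hat b\hat m)$. Return $0$ if any step is undefined.

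The equation $g_1=0$ is Heckman's two-step regression. It is uninformative when $\hat m$ is nearly collinear with the regressors, and $g_3$ covers that case.

### 2.5 Theoretical results

Fix any $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant.

**Assumption 2.1.** In model (2.1):

(i) $|\mu|$, $|h|$, $|\pi_0|$, $\operatorname{Var}(w^T\pi)$ and $\operatorname{Var}(w^T\theta)$ are at most $K$;

(ii) $E|\varepsilon|^7\le K$, and $\varepsilon$ has a density bounded by $K$.

Part (i) bounds signal strength and allows every coefficient to be nonzero. Part (ii) allows unknown, skewed errors. We consider three classes of laws satisfying Assumption 2.1:

- $\mathcal G$: $w\sim N(0,\Sigma)$, with any unknown positive definite $\Sigma$;
- $\mathcal G_0$: $w\sim N(0,I)$, which is equivalent to knowing $\Sigma$;
- $\mathcal I$: the $w_k$ are independent with unknown laws, unit variance and sub-Gaussian norm at most $K$.

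**Theorem 1.** Under $H_0$, the rejection probability of Algorithm 1 tends to $\alpha$, uniformly over $\mathcal G$ and over all $p$.

**Theorem 2.** Along any sequence in $\mathcal G$ with $\sqrt n\,|h|(b^2+h^2)\to\infty$, the power of Algorithm 1 tends to one.

Thus $|h|\gg n^{-1/6}$ is always detected. If the confounding $b$ is bounded away from zero, $|h|\gg n^{-1/2}$ suffices. The next result removes normality of the design.

**Theorem 3.** If $\log p=o(n)$, then Algorithm 2 satisfies $\hat h-h=O_p(\delta)$ over $\mathcal I$.

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\rho(\mathcal P)$ is the infimum of the numbers $\rho$ for which some test of $h=0$ against $|h|\ge\rho$ has both error probabilities at most $\alpha$ throughout $\mathcal P$. Our main result determines it.

**Theorem 4.** For all large $n$, uniformly in $p\ge1$,
$$\rho(\mathcal G_0)\asymp n^{-1/2}+\min\{\sqrt p/n,\ n^{-1/6}\},\tag{2.3}$$
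$$\rho(\mathcal G)\asymp\min\{(n-p)_+^{-1/2},\ n^{-1/6}\}.\tag{2.4}$$
If moreover $\log p\le n^{3/5}$, then
$$\rho(\mathcal I)\asymp n^{-1/2}+\min\{\sqrt p/n,\ n^{-1/6}+(\log p/n)^{1/4}\}.\tag{2.5}$$

The rate (2.5) has four phases.

| Dimension | Separation rate |
|---|---|
| $p\le n$ | $n^{-1/2}$ |
| $n\le p\le n^{5/3}$ | $\sqrt p/n$ |
| $n^{5/3}\le p\le\exp(n^{1/3})$ | $n^{-1/6}$ |
| $\exp(n^{1/3})\le p\le\exp(n^{3/5})$ | $(\log p/n)^{1/4}$ |

By (2.3), once $p\ge n^{5/3}$, observing Gaussian covariates and knowing their covariance does not improve on the rate of Algorithm 1. The fourth phase does not occur for Gaussian designs.

**Remark 1.** Replace the treatment equation by $z=w^T\pi+u$ and let $p>n$. Over Gaussian designs with unrestricted covariance, every level-$\alpha$ test then has worst-case power at most $\alpha$ against $h=1$. It is the dichotomization of the treatment that makes its effect testable.

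Now let $\mathcal G^{\rm logit}(\tau_0)$ be defined as $\mathcal G$, but with standard logistic $u$, $\operatorname{Var}(w^T\pi)\le\tau_0^2$ and $E\varepsilon^{10}\le K$.

**Theorem 5.** There is $\tau_0=\tau_0(K)>0$ such that, for all large $n$ and all $p>n$,
$$\rho(\mathcal G^{\rm logit}(\tau_0))\asymp n^{-1/14}.$$

The lower bound carries over to every larger $\tau_0$. The two links differ because the cumulant differences $d_j$, $j\ge2$, measure the nonlinearity of a log-odds function. For the logistic link, this nonlinearity is created only by the averaging over $w$.

## 3 Two-sample inference

### 3.1 Comparison of two regressions

Let the assignment in (2.1) split a Gaussian population into two samples, each with its own regression:
$$y=\mu_z+w^T\theta_z+\varepsilon_z.\tag{3.1}$$
The centered errors $\varepsilon_0,\varepsilon_1$ are independent of $(w,u)$, and $\theta_0,\theta_1$ are unrelated. The average treatment effect is $\gamma=\mu_1-\mu_0$.

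Let $\kappa_{1,z}$ and $\kappa_{3,z}$ be the mean and third cumulant of $y$ in sample $z$, and put $b_z=\operatorname{Cov}(w^T\theta_z,U)$. If the errors have third moment zero, the calculation in Section 2.2 gives $\kappa_{1,z}=\mu_z+sb_z\ell'(sa)$ and $\kappa_{3,z}=sb_z^3\ell'''(sa)$. Hence
$$\mu_z=\kappa_{1,z}-\ell'(sa)\{\kappa_{3,z}/\ell'''(sa)\}^{1/3}.\tag{3.2}$$

**Algorithm 3.** Form delta-method intervals of coverage $1-\alpha/5$ for $a,\kappa_{1,0},\kappa_{1,1},\kappa_{3,0},\kappa_{3,1}$. Reject $H_0$ if no point of their product gives $\mu_1-\mu_0=\gamma^0$ in (3.2).

### 3.2 Theoretical results

**Assumption 3.1.** In model (3.1):

(i) $w\sim N(0,\Sigma)$, and the bounds of Assumption 2.1 hold for $\mu_0,h,\pi_0,\pi$ and both pairs $(\theta_z,\varepsilon_z)$;

(ii) $E\varepsilon_0^3=E\varepsilon_1^3=0$.

**Theorem 6.** Under Assumption 3.1, Algorithm 3 has asymptotic size at most $\alpha$, and its power tends to one if $n^{1/6}|h|\to\infty$, uniformly in $p$. The minimax separation is of order $n^{-1/6}$ if $p>n$ with $\Sigma$ unrestricted, or if $p\ge n^{5/3}$ with $\Sigma$ known. Without (ii), it is bounded away from zero for $p>n$ with $\Sigma$ unrestricted.

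## 4 Conclusion

The effect of a binary treatment can be tested with no sparsity in either regression, in dimensions where neither regression can be estimated. The price is a known link and a Gaussian or independent design, and Theorem 4 gives the optimal rates under these conditions.

Three questions remain open: the rate over $\mathcal I$ for $\log p\gg n^{3/5}$; the rate for unknown but well-conditioned $\Sigma$ and $n\lesssim p\ll n^{5/3}$; and the logistic upper bound for large $\tau_0$. Our results are asymptotic, and we make no claim about small samples.

## Supplement: Proofs

We repeatedly use
$$\tfrac14|x-y|(|x|+|y|)^2\le|x^3-y^3|\le|x-y|(|x|+|y|)^2.\tag{S.1}$$
Assumption 2.1(i) gives $c\le Ez\le1-c$ and $E\operatorname{Var}(z\mid w)\ge c$.

### S.1 Proofs of Theorems 1 and 2

The vector $M$ has bounded moments of order $7/3$, and $EM$ stays in a compact subset of the domain of $H$.

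Given $(w,u)$, the variable $\nabla H(EM)^TM$ is a cubic in $\varepsilon$ with leading coefficient $1/Ez$ or $-1/(1-Ez)$. Such a cubic lies within $x^3$ of any given constant on a set of length at most $6x$. Since $\varepsilon$ has bounded density, the variance of this variable is at least $c$.

Lyapunov's theorem, the weak law of large numbers and the delta method now show, along any sequence in $\mathcal G$, that
$$T_n-\sqrt nD/\hat\sigma_D\Rightarrow N(0,1),\qquad P(c\le\hat\sigma_D\le C)\to1.$$
By (2.2) and (S.1), $|D|\asymp|h|(b^2+h^2)$. Both theorems follow. ∎

### S.2 Proof of Theorem 3

In each step we condition on the earlier parts of the sample.

**Step 1: screening.** The averages $\mathbb P_1zw_k$ and $\mathbb P_1vw_k$ are within $O_p(\sqrt{\log(2p)/n})$ of their means, uniformly in $k$. This follows from Bernstein's inequality and, for the terms $\varepsilon w_k$, from the sub-Gaussian bound conditional on the errors.

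By Bessel's inequality, $\sum_k\{(Ezw_k)^2+(Evw_k)^2\}\le C$. An index outside $S$ is outranked by at least $n^{2/3}$ others in both lists. Hence
$$\max_{k\notin S}\big(|Ezw_k|+|Evw_k|\big)=O_p(\delta^2).$$

Let $w_k'$ be an independent copy of $w_k$, and put $A=\pi_0+w^T\pi-\pi_kw_k$. Then
$$2Ezw_k=E\big[(w_k-w_k')\{\Phi(A+\pi_kw_k)-\Phi(A+\pi_kw_k')\}\big].$$
The integrand has the sign of $\pi_k$. Restricting to $|A|,|w_k|,|w_k'|\le C$ gives $|Ezw_k|\ge c|\pi_k|$. Also $\theta_k=Evw_k-hEzw_k$. Therefore
$$t:=\max_{k\notin S}(|\pi_k|+|\theta_k|)=O_p(\delta^2).$$

**Step 2: normal approximation.** Put
$$(\xi,\zeta)=\sum_{k\notin S}(\pi_k,\theta_k)w_k,\qquad\tau^2=E\xi^2,\qquad c_0=E\xi\zeta,\qquad e=\zeta+\varepsilon.$$
Within this proof, let
$$a=\frac{\pi_0+w_S^T\pi_S}{\sqrt{1+\tau^2}},\qquad b=\frac{c_0}{\sqrt{1+\tau^2}}.$$
Define $A_0=1$, $A_1(x)=x$, $A_2(x)=x^2-Ee^2$ and $A_3(x)=x^3-3xEe^2-Ee^3$. They satisfy $A_j(x+y)=\sum_i\binom jiA_i(x)y^{j-i}$.

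**Lemma 1.** Let $t_0=t_1=t_2=t$ and $t_3=t(|b|+t)$. For $0\le j\le3$,
$$\big|E\{zA_j(e)\mid w_S\}-b^j\Phi^{(j)}(a)\big|\le Ct_j.$$

*Proof.* Let $\nu$ be a finite complex measure with a first moment, and put $\hat\nu(\omega)=\int e^{i\omega y}\nu(dy)$. Fourier inversion gives
$$\int\Phi(x+y)\,\nu(dy)=\hat\nu(0)\Phi(x)+\phi(0)\int e^{i\omega x}\frac{\hat\nu(\omega)-\hat\nu(0)}{i\omega}\phi(\omega)\,d\omega.\tag{S.2}$$
It therefore suffices to show
$$\big|E\{A_j(e)e^{i\omega\xi}\}-(ic_0\omega)^je^{-\tau^2\omega^2/2}\big|\le Ct_j|\omega|(1+|\omega|)^5.\tag{S.3}$$
For $|\omega|>c/t$ this is immediate, because the left side is at most $C(1+|\omega|)^3$ and $t_j\ge ct^2$.

Let $|\omega|\le c/t$. The cumulant generating function $\Gamma_k$ of $w_k$ is analytic on a fixed disc about zero, with bounded derivatives of order at most four. After averaging over $\varepsilon$, the expectation in (S.3) is the $j$th derivative at $x=0$ of
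$$\frac{Ee^{x\zeta+i\omega\xi}}{Ee^{x\zeta}}=Ee^{i\omega\xi}\exp\Big(\sum_{j\ge1}D_j\frac{x^j}{j!}\Big),\qquad D_j=\sum_{k\notin S}\theta_k^j\{\Gamma_k^{(j)}(i\omega\pi_k)-\Gamma_k^{(j)}(0)\}.$$
Taylor's formula gives
$$D_1=ic_0\omega+O(t\omega^2),\qquad D_2=O(t|\omega|),\qquad D_3=O(t^2|\omega|).$$
The derivatives of orders $0$ to $3$ equal $Ee^{i\omega\xi}$ times $1$, $D_1$, $D_1^2+D_2$ and $D_1^3+3D_1D_2+D_3$. Finally, $|Ee^{i\omega\xi}-e^{-\tau^2\omega^2/2}|\le Ct|\omega|^3$ by Lindeberg replacement. This proves (S.3). ∎

Put $m=s\ell'(sa)$ and $r=e-bm$. For a function $f$ of $(z,w_S)$, define
$$|f|_q=\big\||f(0,w_S)|+|f(1,w_S)|\big\|_q\ge\|f\|_q.$$
By Lemma 1, the conditional expectation given $w_S$ of $A_j(e)$ times the indicator of the arm with sign $s$ is $(sb)^j\Phi^{(j)}(sa)+O(t_j)$.

Expand $A_j(r)=A_j(e-bm)$ and use $|m|\le1+|a|$. For $j=1,2,3$ the main terms add up to $0$, $b^2\ell''(sa)\Phi(sa)$ and $sb^3\ell'''(sa)\Phi(sa)$. The errors are $O(t_j(1+|a|)^3)$. Consequently
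$$\begin{aligned}|Efr|&\le Ct|f|_2,\\ |EfA_2(r)|&\le b^2\|f\|_2+Ct|f|_2,\\ |Ef\{A_3(r)-b^3s\ell'''(sa)\}|&\le Ct(|b|+t)|f|_2.\end{aligned}\tag{S.4}$$

**Step 3: the fitted index.** Affine functions of $w_S$ form a space of dimension $O(n^{2/3})$ on which the sub-Gaussian and $L^2$ norms are equivalent. For each such $f$ with $\|f\|_2=1$, the event $\{|a|\le C,\ 1/2\le|f|\le C\}$ has probability at least $2c$, by the Paley–Zygmund and Markov inequalities. These events have VC dimension $O(n^{2/3})$. So, with probability tending to one, all of them have empirical frequency at least $c$.

On that event, each convex function
$$x\mapsto\mathbb P_2\{\Psi(a+xf)-z(a+xf)\}$$
has second derivative bounded below on $[0,1]$. Its derivative at zero is $\mathbb P_2\{(\Phi(a)-z)f\}$. Expanding $f$ in an orthonormal basis and using Lemma 1 with $j=0$ shows that this is $O_p(n^{-1/6}+t)$, uniformly in $f$.

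Convexity gives $\|\hat a-a\|_2=O_p(\delta)$. Since $|\ell''|\le1$, also $|\hat m-m|_6=O_p(\delta)$.

**Step 4: least squares.** Let $\Pi$ be the population projection on the span $\mathcal L$ of $(1,z,w_S)$. Since $E\operatorname{Var}(z\mid w)\ge c$, the coefficient of $z$ in $f\in\mathcal L$ is at most $C\|f\|_2$. Hence $|f|_6$ and the sub-Gaussian norm of $f$ are also at most $C\|f\|_2$.

The empirical Gram matrix of an orthonormal basis of $\mathcal L$ therefore converges to the identity in operator norm (Vershynin, 2018, Theorem 4.6.1). A variance calculation then gives $\|\hat\Pi X-\Pi X\|_2=O_p(n^{-1/6})$ whenever $\|X\|_4=O_p(1)$.

Take $X=r+b(m-\hat m)$. By (S.4) and Step 3, $\|\Pi X\|_2=O_p(\delta)$, so $\|\hat\Pi X\|_2=O_p(\delta)$. Since $v-b\hat m-X\in\mathcal L$,
$$R_\beta=r+\Delta_\beta,\qquad\Delta_\beta=(b-\beta)\tilde m+\Delta_b,\qquad\Delta_b=b(m-\hat m)-\hat\Pi X.$$
Here $|\Delta_b|_6=O_p(\delta)$ and $|\tilde m|_6=O_p(1)$. Moreover, $\hat h-h$ is the coefficient of $z$ in $(b-\hat b)\hat\Pi\hat m+\hat\Pi X$. It remains to prove $\hat b-b=O_p(\delta)$.

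**Step 5: the two equations.** All averages in $g_1$ and $g_3$ are polynomials in $\beta$. Uniformly in $|\beta|\le K$, they may be replaced by expectations at cost $O_p(n^{-1/2})=O_p(\delta^3)$.

The denominator of $g_1$ is thus $(1+o_p(1))(\|\tilde m\|_2+\delta)$. By (S.4), its numerator is
$$(b-\beta)\|\tilde m\|_2^2+O_p(\delta\|\tilde m\|_2+\delta^2).$$
So $g_1(b)=O_p(\delta)$. Conversely, $g_1(\beta)=O_p(\delta)$ implies $\|\Delta_\beta\|_2=O_p(\delta)$, as one sees by treating $\|\tilde m\|_2\le\delta$ and $\|\tilde m\|_2>\delta$ separately.

Take any, possibly random, $\beta$ with $\|\Delta_\beta\|_2=O_p(\delta)$. Put $B=|b|+|\beta|+\delta$ and $q=z-Ez$. Then $|\Delta_\beta|_6=O_p(B)$, and (S.4) gives $ER_\beta^2-Ee^2=O_p(B^2)$ and $EqR_\beta=O_p(\delta)$. Since $Eq=0$, the numerator of $g_3$ equals
$$EqA_3(R_\beta)-\beta^3J+O_p(\delta B^2),\qquad J=E\{|q|\ell'''(sa)\}\ge c.$$
Now expand
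$$A_3(R_\beta)=A_3(r)+3\Delta_\beta A_2(r)+3\Delta_\beta^2r+\Delta_\beta^3.$$
Apply (S.4) to the first three terms and $E|\Delta_\beta|^3\le\|\Delta_\beta\|_2\|\Delta_\beta\|_4^2$ to the last. The numerator of $g_3$ becomes
$$J(b^3-\beta^3)+O_p(\delta B^2).$$
With $\beta=b$, this shows that the criterion at $b$, and hence at $\hat b$, is $O_p(\delta)$. We may then take $\beta=\hat b$, which gives
$$|b^3-\hat b^3|=O_p\big(\delta(|b|+|\hat b|+\delta)^2\big).$$
By (S.1), $\hat b-b=O_p(\delta)$. ∎

### S.3 Upper bounds in Theorem 4

An estimator with uniform error $O_p(r_n)$ gives $\rho\le Cr_n$. Theorem 3 supplies the rate $\delta$ over $\mathcal I$. Over $\mathcal G$, substituting sample values in
$$h=d_1-L'(a)\{d_3/L'''(a)\}^{1/3}$$
gives the rate $n^{-1/6}$.

Over $\mathcal I\supset\mathcal G_0$ we have
$$h=\frac{\operatorname{Cov}(v,z)-E(vw)^TE(zw)}{\operatorname{Var}z-\|E(zw)\|^2},$$
and the denominator is at least $E\operatorname{Var}(z\mid w)\ge c$. Estimate each inner product by the inner product of means from two half-samples. The covariances of $vw$ and $zw$ have bounded operator norm, so the variance is $O(1/n+p/n^2)$. This gives the rate $n^{-1/2}+\sqrt p/n$ whenever that quantity tends to zero.

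Over $\mathcal G$ with $p\le n-2$, use ordinary least squares. Its conditional variance is $E\varepsilon^2$ divided by the residual sum of squares of $z$ on $(1,w)$. After a linear change of variables, $w$ is standard normal and $z$ depends on $w$ only through $w_1$.

The residual sum of squares of $z$ on $(1,w_1)$ is at least $cn$ with probability tending to one. Adding the other, independent columns multiplies it by a $\mathrm{Beta}((n-p-1)/2,(p-1)/2)$ variable, whose reciprocal is $O_p(n/(n-p))$. The error is therefore $O_p((n-p)^{-1/2})$.

Choosing the best of these estimators for each $(n,p)$ proves the upper bounds. ∎

### S.4 Lower bounds in (2.3) and (2.4)

It suffices to find two mixtures whose values of $h$ differ by the claimed rate and whose total variation distance is below $1-2\alpha$. Adding a common multiple of $z$ to $v$ makes one of the two values zero. The bound $cn^{-1/2}$ follows from $\pi=\theta=0$ and normal errors.

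We use the following Hermite bound, in the manner of Cai and Low (2011).

**Lemma 2.** Let $V$ be centered and sub-Gaussian, with $M_V(x)=Ee^{xV}$. Let $G\sim N(0,1)$ be independent of $V$, and let $\mathcal Z$ be standard complex normal. Then
$$\chi^2(G+V\,\|\,G-V)\le e^{EV^2/2}\sum_{j\ \rm odd}\frac{4(EV^j)^2}{j!}=e^{EV^2/2}E|M_V(\mathcal Z)-M_V(-\mathcal Z)|^2.$$

*Proof.* The two densities are
$$\phi(x)Ee^{\pm xV-V^2/2}=\phi(x)\sum_jE(\pm V)^jH_j(x)/j!,$$
where $H_j$ are the Hermite polynomials. By Jensen's inequality both are at least $\phi(x)e^{-EV^2/2}$. Now use $EH_i(G)H_j(G)=E\mathcal Z^i\bar{\mathcal Z}^j=j!\,\mathrm I(i=j)$. ∎

**The two hypotheses.** Let $U,\eta',\varepsilon$ be independent standard normal variables, and let $b>0$ be small. Put
$$z=\mathrm I(U>0),\qquad\eta=\pm bU+\sqrt{1-b^2}\,\eta',\qquad v=\eta+\varepsilon\mp bsE|U|.$$
Then $U=\pm b\eta+\sqrt{1-b^2}\,u$, with $u\sim N(0,1)$ independent of $\eta$. So this is model (2.1) with $h=\mp2bE|U|$ whenever $\eta$ is a linear function of $w$.

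With $G=\sqrt{1-b^2}\,\eta'+\varepsilon$ we have $v=G\pm bs(|U|-E|U|)$. By Lemma 2, the two laws of $(v,z)$ have $\chi^2$ divergence at most $Cb^6$. Their $n$-fold products are therefore close if $b\le cn^{-1/6}$.

Let $\kappa=(1-b^2)/(2-b^2)$. Then $G'=\sqrt{1-b^2}\,\eta'-\kappa G$ is $N(0,\kappa)$ and independent of $(U,G)$. We can write
$$\eta=\eta^0+R,\qquad\eta^0=\kappa v+G',$$
where $R$ is a function of $U$ with $ER^2\le Cb^2$.

The law of $\eta^0$ given $(v,z)$ is the same for both signs. It thus suffices to show that generating the design matrix $W$ from $\eta^0$ instead of $\eta$ costs little in total variation. Below, $\eta,\eta^0,R$ denote vectors in $\mathbb R^n$.

**Unknown covariance.** Take $W=(W',W'\lambda+\eta)$, where $W'$ is an independent standard normal $n\times(p-1)$ matrix. Put the prior $\lambda\sim N(0,T^2I)$. For each $\lambda$, the model lies in $\mathcal G$.

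Given $(U,G,W')$, the last column is normal with covariance $T^2W'W'^T+\kappa I$, and the replacement shifts its mean by $R$. As $T\to\infty$, the Kullback–Leibler divergence decreases to $\|PR\|^2/(2\kappa)$, where $P$ projects off the columns of $W'$. The expectation of this limit is at most $Cb^2(n-p+1)_+$. Taking $b=c\min\{n^{-1/6},(n-p+1)_+^{-1/2}\}$ proves (2.4).

If $p>n$, then $W'W'^T$ is nonsingular. As $T\to\infty$, $\eta$ can then be deleted from $W$ at vanishing cost, whatever the law of $(\eta,v,z)$. We record this.

> **(H)** For $p>n$, lower bounds over unrestricted Gaussian designs may treat one standard normal confounder $\eta$ as unobserved.

Remark 1 follows. Take $z=\eta+u$, and compare $v=\eta+\varepsilon$ with $v=z-\eta+\varepsilon$. The two laws of $(v,z)$ coincide.

**Known covariance.** We may assume $p\ge2n$. Let $W$ be standard normal and $\eta=W\lambda$, with $\lambda$ uniform on the unit sphere. Given $\eta=x$, the law $Q_x$ of $W$ is that of $W'(I-\lambda\lambda^T)+x\lambda^T$, where now $W'$ is standard normal of size $n\times p$. We claim
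$$\mathrm{TV}(Q_x,Q_{x'})\le C\|xx^T-x'x'^T\|/\sqrt p.\tag{S.5}$$

Both laws are invariant under right rotations, so it suffices to compare the laws of $WW^T$. After a left rotation, $x$ and $x'$ vanish outside their last two coordinates, which we call $\bar x$ and $\bar x'$. Apply Gram–Schmidt to the first $n-2$ rows. This expresses $WW^T$ through variables whose law is free of $x$, together with an independent $2\times2$ Schur complement $\mathcal W+\bar x\bar x^T$. Here $\mathcal W$ is Wishart with $\nu=p-n+1$ degrees of freedom.

For large $\nu$, the Wishart density is continuously differentiable on the space of symmetric matrices. Its score $\{(\nu-3)\mathcal W^{-1}-I\}/2$ has expected norm $O(\nu^{-1/2})$. Integrating along the segment from $\bar x\bar x^T$ to $\bar x'\bar x'^T$ proves (S.5).

The replacement therefore costs at most
$$CE\{\|R\|(\|\eta\|+\|\eta^0\|)\}/\sqrt p\le Cbn/\sqrt p.$$
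Taking $b=c\min\{n^{-1/6},\sqrt p/n\}$ proves (2.3). ∎

### S.5 Lower bound in (2.5)

The next lemma shows that only the odd cumulant differences can distinguish a confounder from its negative.

**Lemma 3.** Let $z$ be binary, and let $\zeta$ satisfy $Ee^{x\zeta}\le e^{x^2/16}$ for real $x$. Put
$$g(x)=\frac{Eze^{x\zeta}}{Ee^{x\zeta}},\qquad\Lambda=\log\frac g{1-g},\qquad\Lambda_j=\Lambda^{(j)}(0).$$
Let $0<b\le1$, and fix an odd $J\ge3$. Suppose that $\Lambda$ is analytic and bounded by $C$ on $|x|\le c/b$, and that $|\Lambda_j|\le Cb^J$ for odd $j$ with $3\le j<J$.

Let $X_j$ have the law of $\zeta-E(\zeta\mid z)$ given $z=j$. Take $X_0$, $X_1$, $G\sim N(0,1)$ and $(z,\zeta)$ independent, and set
$$v=\pm\{\zeta-E(\zeta\mid z)-X_0+G\}.$$
These models have confounder $\pm\zeta$, error $\pm(G-X_0)$ and $h=\mp\Lambda_1$. Their laws of $(v,z)$ have $\chi^2$ divergence $O(b^{2J})$.

*Proof.* The cumulant generating functions of $\zeta$ in the two arms differ by $\Lambda(x)-\Lambda(0)$. This gives the value of $h$.

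Given $z=0$, $v$ is symmetric, so the two laws agree. Given $z=1$, they are the laws of $G\pm V$, with $V=X_1-X_0$. Since $c\le Ez\le1-c$, we have $|M_V(x)|\le Ce^{|x|^2/6}$ on $\mathbb C$. Also
$$M_V(x)=M_V(-x)\exp\Big(2\sum_{j\ge3,\ j\ \rm odd}\Lambda_jx^j/j!\Big),\qquad|x|<c/b.$$
By Cauchy's estimates, on $|x|\le c/(2b)$ the exponent is bounded and is $O(b^J(1+|x|)^J)$. Outside that disc, $b^J(1+|x|)^J$ is bounded below. Hence $|M_V(x)-M_V(-x)|\le Cb^Je^{|x|^2/4}$ on all of $\mathbb C$, and Lemma 2 applies. ∎

Since $\mathcal G_0\subset\mathcal I$, only the range $n^{1/3}\le\log p\le n^{3/5}$ remains. Put $N=\lceil C_1n/\log p\rceil\ge C_1n^{2/5}$, with $C_1$ large.

**A confounder that leaves no skewness difference.** Let $B$ be $N^{-1/2}$ times a sum of $N$ independent standardized Bernoulli$(1/3)$ variables. Write $\mathsf m$ for their moment generating function and $\nu_3>0$ for their third moment. Let $B'$ be the same normalized sum of $N$ further independent standard normal variables. For a small absolute constant $\varsigma$ and a bounded $\beta>0$, set
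$$\xi=\varsigma(B+B'),\qquad\zeta=\varsigma(B-B')+\beta N^{-1/4}B',\qquad z=\mathrm I(-1+\xi+u>0).$$

For bounded complex $x$ and real $\omega$, put $y_0=\varsigma xN^{-1/4}$ and $y=\varsigma\omega N^{-1/2}$. Then
$$\chi_N:=\frac{Ee^{N^{1/4}x\zeta+i\omega\xi}}{Ee^{N^{1/4}x\zeta}}=\Big\{\frac{\mathsf m(y_0+iy)}{\mathsf m(y_0)}\Big\}^N\exp\big(-i\varsigma^2\omega xN^{1/4}+i\varsigma\beta\omega x-\varsigma^2\omega^2/2\big).$$
Since $(\log\mathsf m)'(y_0)=y_0+\nu_3y_0^2/2+O(|y_0|^3)$, the terms of order $N^{1/4}$ cancel. Thus
$$\chi_N\to\exp\{i\omega(\varsigma\beta x+\nu_3\varsigma^3x^2/2)-\varsigma^2\omega^2\},$$
locally uniformly in $(x,\beta,\omega)$. The same expansion gives $|\chi_N-1|\le C|\omega|$ for $|\omega|\le1$.

For every real $y$, the ratio in braces equals $1+\Delta$, where $\Delta=iy(\log\mathsf m)'(y_0)+O(y^2)$ and $|\Delta|\le C|y|$. Using $|1+\Delta|\le\exp(\operatorname{Re}\Delta+|\Delta|^2/2)$, we obtain $|\chi_N|\le\exp(C|\omega|+\omega^2/4)$ if $\varsigma$ is small.

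Dominated convergence in (S.2) now gives
$$g(N^{1/4}x)\to\Phi(a+\beta'x+\kappa x^2/2),$$
uniformly for bounded $x$ and $\beta$. Here $(a,\beta',\kappa)=(-1,\varsigma\beta,\nu_3\varsigma^3)/\sqrt{1+2\varsigma^2}$. Hence $\Lambda$ is analytic and bounded on $|x|\le cN^{1/4}$, and
$$N^{1/4}\Lambda_1\to\beta'L'(a),\qquad N^{3/4}\Lambda_3\to\beta'^3L'''(a)+3\beta'\kappa L''(a).$$

Because $L''(0)=0$, $L'''>0$ and $a<0$, we have $L''(a)<0$. The last limit therefore changes sign at a positive $\beta$. By continuity, for large $N$ there is $\beta\asymp1$ with $\Lambda_3=0$ exactly.

Apply Lemma 3 with $b=N^{-1/4}$ and $J=5$. The two effects differ by a quantity of order $N^{-1/4}\asymp(\log p/n)^{1/4}$. Also $n\chi^2\le CnN^{-5/2}\le CC_1^{-5/2}$, which is small.

**Hiding the summands.** We use a soft-covering argument (cf. Wyner, 1975). Form $2N$ groups of $T=\lfloor p/(2N)\rfloor$ independent covariates, one group for each summand of $B$ and $B'$ and with the law of that summand. Any remaining covariates are standard normal. The prior selects one covariate uniformly from each group.

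The $n\times2$ matrix of values of $(\xi+u,\zeta+G)$ is a standard normal matrix $\mathbf G$ plus $2N$ terms. Each term $X$ is a selected column times a row vector of norm at most $N^{-1/2}$. The data $(v,z)$ are a function of this matrix and of independent variables.

Given the columns of one group, the density of $\mathbf G+X$ is an average of $T$ independent random shifts of the density $\boldsymbol\phi$ of $\mathbf G$. We have $\int\boldsymbol\phi(\cdot-X)^2/\boldsymbol\phi=e^{\|X\|^2}$. By Cauchy–Schwarz, the expected $L^1$ distance of this average from its mean is at most
$$(Ee^{\|X\|^2}/T)^{1/2}\le(e^{Cn/N}/T)^{1/2}.$$
This bounds the cost of replacing the selected column by an independent copy that is not part of $W$.

For $C_1$ large, $e^{Cn/N}\le p^{1/2}$. The $2N$ replacements then cost $O(N^{3/2}p^{-1/4})\to0$ in total. Afterwards $W$ is independent of $(v,z)$ and has the same law under both hypotheses. This proves (2.5). ∎

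### S.6 Proof of Theorem 5

Let $\sigma(x)=1/(1+e^{-x})$, $\lambda=\operatorname{Var}(w^T\pi)$ and $k=\operatorname{Cov}(w^T\pi,w^T\theta)$, so that $k^2\le K\lambda$. Put $F_\lambda(x)=E\sigma(x+\sqrt\lambda\,G)$, with $G\sim N(0,1)$. For $\zeta=w^T\theta$, Gaussian tilting gives $g(x)=F_\lambda(\pi_0+kx)$.

By the heat equation, $F_\lambda(x)$ is smooth up to $\lambda=0$, and
$$\operatorname{logit}F_\lambda(x)=x+\lambda R(x,\lambda),\qquad R(x,0)=\tfrac12-\sigma(x),$$
with $R$ smooth. Replace the parameter $\pi_0$ by $a=\operatorname{logit}Ez$. Then
$$d_1=h+k\{1+\lambda r_1(a,\lambda)\},\qquad d_j=k^j\lambda\,r_j(a,\lambda)\quad(j\ge2),\tag{S.6}$$
where the $r_j$ are smooth and $r_j(a,0)=-\sigma^{(j)}(a)$.

**Upper bound.** With $q=\sigma(1-\sigma)$,
$$\sigma''=q(1-2\sigma),\qquad\sigma'''=q(1-6q),\qquad\sigma^{(5)}=q(1-30q+120q^2).$$
No two of these vanish together. By compactness we can therefore choose $\tau_0$ with the following property. For every admissible $a$ there are two indices $i<j$ in $\{2,3,5\}$ such that, for $l\in\{i,j\}$ and $\lambda\le\tau_0^2$,
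$$|r_l|\ge c,\qquad\big|\lambda\,\partial_\lambda\log|r_l|\big|\le1/20.$$
Note that $j$ is odd.

Choose admissible parameters $(\tilde a,\tilde\lambda,\tilde k,\tilde h)$ that best fit the sample values of $(a,d_1,\dots,d_5)$. The fitted and true values differ by at most $\epsilon=O_p(n^{-1/2})$. Enlarging $\epsilon$ by a constant factor, we may take $\tilde a=a$.

By symmetry assume $|k|\ge|\tilde k|$. If $|k|\le C\epsilon^{1/7}$, then (S.6) gives $|h-\tilde h|\le C'\epsilon^{1/7}$.

Otherwise $|d_i|,|d_j|\ge c|k|^7\ge2\epsilon$, because $\lambda\ge k^2/K$. Then $\tilde\lambda>0$, and $\tilde k$ has the sign of $k$ since $j$ is odd. Put $X=\log(\tilde k/k)$ and $Y=\log(\tilde\lambda/\lambda)$. Taking logarithms in (S.6) gives
$$lX+(1+e_l)Y=O(\epsilon/|k|^7),\qquad|e_l|\le1/20,\qquad l\in\{i,j\}.$$
The determinant of this system has modulus at least $1/2$. Hence
$$|h-\tilde h|\le\epsilon+C|k|(|X|+|Y|)\le C\epsilon/k^6\le C\epsilon^{1/7}.$$
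In both cases $\tilde h-h=O_p(n^{-1/14})$.

**Lower bound.** Let $\eta\sim N(0,1)$, $w^T\pi=b\eta$ and $\zeta=\eta/3$. Take $\pi_0=\log(2+\sqrt3)$, where $\sigma'''$ vanishes. The expansion of $\operatorname{logit}F_{b^2}$ gives $\Lambda_1\asymp b$, $\Lambda_3=O(b^7)$ and $\Lambda_5=O(b^7)$.

Since $\sigma'$ is bounded on $|\operatorname{Im}x|\le1$, we have $|g(x)-g(0)|\le Cb|x|$ for $|x|\le1/b$. So Lemma 3 applies with $J=7$. Take $b=cn^{-1/14}$ and use (H). ∎

### S.7 Proof of Theorem 6

As in Section S.1, each of the five estimates is uniformly asymptotically normal, with variance of order $1/n$. Bonferroni's inequality gives the size bound. The map (3.2) is Hölder continuous of order $1/3$ on compact sets. This gives the power statement, and a plug-in estimator with error $O_p(n^{-1/6})$.

The hypotheses of Section S.4 have common slopes and normal errors. They satisfy Assumption 3.1, so their lower bounds apply.

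Finally, drop (ii), and take $\gamma^0=0$ without loss of generality. Consider $z=\mathrm I(\eta+u>0)$ and $y=\eta+\varepsilon$, with $\eta,u,\varepsilon$ independent standard normal. Its effect is zero. A second model has $\pi_0=0$ and $\pi=\theta_0=\theta_1=0$, and gives $\mu_j+\varepsilon_j$ the law of $y$ given $z=j$ in the first model. Its effect is a positive constant. The two laws of $(y,z)$ coincide, and (H) completes the proof. ∎
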